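\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\bT}{\mathbf T}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Error Exponents of Treating Interference as Noise: A Tight High-Rate Sphere-Packing Bound Near Regular Product Channels}
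\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal high-rate tradeoff between sum rate and error exponents for $K$-user finite-alphabet interference channels that are sufficiently close to a product of strictly positive, full-row-rank links. The tradeoff has a single-letter formula and is attained by independent constant-composition codes with single-user decoding. The result concerns average error probability. Each user's exponent may range over any compact set below the critical exponent of its reference link that avoids finitely many exceptional values, and the size of the neighborhood depends on these sets. There are no exceptional values near zero, and none at all for binary inputs. We also prove an exponential strong converse for the sum rate in such a neighborhood. When the outputs are conditionally independent given the inputs, we find the exact strong converse exponent on an interval above the sum capacity. The main tool is a two-sided inequality showing that arbitrary codebooks with nearly memoryless noisy images contain weakly correlated codeword tuples at the cost predicted by random coding.
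\end{abstract}
\begin{IEEEkeywords}
Interference channel, treating interference as noise, reliability function, sphere-packing bound, strong converse exponent, coupling.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{hen} several links share a medium and disturb each other only slightly, the natural design is to code each link separately and treat interference as noise (TIN). For Gaussian channels this design attains the sum capacity in the noisy-interference regime \cite{SKC,AV,MK}. For discrete channels, Liu, Nair, and Xia \cite{LNX} proved the same for particular families. Qu, Fan, Chen, Wang, and Dong \cite{Qu} recently showed that it holds on a whole neighborhood of every product of strictly positive, full-row-rank links. These results concern vanishing error probability. They leave open whether joint code design or interference decoding could make the errors decay faster.

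For a single link, the best rate of decay is known above the critical rate, where the random-coding bound \cite{Gallager} meets the sphere-packing bound \cite{SGB,Har68}. The exponent of correct decoding above capacity is known as well \cite{Arimoto,DK}. See \cite{CK} for an account based on types.

The theory for separate transmitters is much less complete. For the multiple-access channel there are random-coding bounds \cite{PW,LH} and sphere-packing bounds \cite{Har75,NAP}, but they are not known to meet in general, even near capacity. Structured codes can improve on the standard random ensembles \cite{HKE}. A matching second-order converse for the weighted sum rate was obtained recently under nondegeneracy conditions \cite{MAC2}. For the interference channel, Etkin, Merhav, and Ordentlich \cite{EMO} and Huleihel and Merhav \cite{HM} derived random-coding exponents. Le, Tan, and Motani \cite{LTM} found the dispersion of the Gaussian channel with strictly very strong interference.

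One obstacle is common to these problems. With separate transmitters, an error can be caused by atypical noise, but also by an atypical alignment of the transmitted codewords. Random-coding exponents pay for both. A matching converse must therefore show that \emph{every} collection of good codebooks contains as many badly aligned tuples as a random collection. Wringing \cite{Dueck,Ahlswede} removes dependence between codewords, whereas here dependence must be created, and its exact exponential cost is needed. In an interference channel one must also rule out any gain from the structure of the interfering codebooks, under a probability law in which the codewords are no longer independent.

In this paper we overcome both difficulties near the reference channels of \cite{Qu}. Theorem~\ref{thm:main} gives the largest weighted sum rate compatible with prescribed error exponents, for comparable weights and for exponents below the critical ones, apart from finitely many exceptional values. TIN with constant-composition codes is optimal, for any number of users and any pattern of weak cross links. To our knowledge, this is the first exact reliability function for an open set of channels with weak interference in all directions. Theorem~\ref{thm:sc} gives an exponential strong converse and, for conditionally independent outputs, its exact exponent just above the sum capacity. The qualitative capacity theorem of \cite{Qu} follows from it. Unlike \cite{Qu}, we do not compute the radius of the neighborhood.

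The proofs use the fact that the output of a good code is nearly memoryless \cite{SV}. We show that this property fixes the cost of weakly correlating the codewords, with an error proportional to the \emph{product} of the correlation and the departure from memorylessness. That error is smaller than the rate a user loses by such a departure. One half of this statement is an entropic relative of Samorodnitsky's inequalities for noisy functions \cite{Sam16,Sam18}. The other half uses a sequential coupling of the kind found in \cite{Marton} and in the entropic treatment of reverse hypercontractivity \cite{Kamath}. We also use the comparison of weak channels with erasure channels \cite{PolWu} and conditioning on correct decoding \cite{TW}. Charging one user's gain to the memory in another user's output is the idea behind the converse in \cite{Qu}.

Section~\ref{sec:model} gives the definitions and results, Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open. The coupling inequality is proved in the Appendix.

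\emph{Notation:} Alphabets are finite and logarithms are natural. Distributions are row vectors, so $\pi A$ is the output law of a channel $A$ with input law $\pi$, and $\pi\times A$ is the joint law. We write $D(\cdot\|\cdot)$ for relative entropy, $D(A\|A'|\pi)$ for its conditional version, $I(\pi;A)$ for mutual information, and $\ip{\pi}{f}$ for the mean of $f$ under $\pi$. Bold letters are sequences of length $N$, and $\pi^N$, $A^N$ are memoryless extensions. For a function $f$ of one letter, $f_N(\mathbf u)=\sum_{t=1}^Nf(u_t)$. Inequalities between measures are pointwise. The \emph{dependence density} of a strictly positive law $\mu$ on $\U_1\times\dots\times\U_K$, with marginals $\mu_j$, is the function $\ln(\mu/\prod_j\mu_j)$.

\section{Problem Definition and Main Results}\label{sec:model}
\subsection{Channel Model and TIN Exponents}
\subsubsection{Codes and exponents}
Fix $K\ge2$, and let $W(y\mid x)$ be a memoryless channel from $\X=\prod_i\X_i$ to $\Y=\prod_i\Y_i$. Its marginal at receiver $i$ is $W_i(y_i\mid x)$. In a code of length $N$, user $i$ has a message uniform on $M_i$ values, an encoder $f_i$, and a decoder $g_i$ that sees only $\bY_i$. The messages are independent. Let $P_{e,i}$ be the average error probability of receiver $i$, and let $P_c$ be the probability that all receivers are correct.

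Given $E=(E_1,\dots,E_K)$ with positive entries, a rate tuple $(R_i)$ is \emph{$E$-achievable} if some sequence of codes satisfies, for every $i$,
\begin{equation}
 \liminf_{N\to\infty}\frac{\ln M_i}{N}\ge R_i,\qquad
 \limsup_{N\to\infty}\frac{\ln P_{e,i}}{N}\le-E_i .
\end{equation}
For weights $\lambda\in(0,1]^K$, let $\mathsf R_\lambda(W,E)$ be the supremum of $\sum_i\lambda_iR_i$ over such tuples. The \emph{sum-rate reliability function} $E^*(R)$ is the supremum of those $e$ for which a tuple with sum at least $R$ is $(e,\dots,e)$-achievable. The \emph{strong converse exponent} $G^*(R)$ is the infimum of $\limsup_N(-\frac1N\ln P_c)$ over code sequences with $\sum_i\ln M_i\ge NR$. The sum capacity is denoted by $\Csum(W)$.

\subsubsection{The single-letter objective}
Let $\mathcal D$ be the set of tuples $p=(p_1,\dots,p_K)$ of input distributions, and put $\bar p=\prod_jp_j$. The TIN sum rate is $F_W(p)=\sum_iI(X_i;Y_i)$, computed under $\bar p\times W$.

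Let $\mathcal Q_i(p)$ be the set of laws $Q$ on $\X\times\Y_i$ with $Q_{X_j}=p_j$ for every $j$. The inputs need not be independent under $Q$. For $e>0$, define
\begin{equation}\label{eq:r}
 r_i(p,e)=\min_{\substack{Q\in\mathcal Q_i(p):\\ D(Q\|\bar p\times W_i)\le e}}I_Q(X_i;Y_i),
\end{equation}
and set
\begin{equation}\label{eq:J}
 J_\lambda(E)=\max_{p\in\mathcal D}\sum_{i=1}^K\lambda_i\,r_i(p,E_i).
\end{equation}
The divergence in \eqref{eq:r} equals $D(Q_X\|\bar p)+D(Q_{Y_i|X}\|W_i|Q_X)$. Its two terms are the costs of aligned codewords and of atypical noise.

\subsection{Regular Product Channels and Admissible Exponents}
Following \cite{Qu}, a product channel $V=\prod_iV_i(y_i\mid x_i)$ with all $|\X_i|\ge2$ is \emph{regular} if every matrix $V_i$ is strictly positive and has full row rank. Let $\alpha$ be the smallest entry of these matrices, and put
\begin{equation}
 d(W,V)=\max_{i,x}\tfrac12\|W_i(\cdot\mid x)-V_i(\cdot\mid x_i)\|_1 .
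\end{equation}
For $\rho>0$ and $e\ge0$, define
\begin{align}
 \Phi_i^0(\rho)&=\max_{p_i}\min_A\{D(A\|V_i|p_i)+\rho I(p_i;A)\},\\
 \phi_i(\rho,e)&=\frac{\Phi_i^0(\rho)-e}{\rho},\qquad
 r_i^0(e)=\sup_{\rho>0}\phi_i(\rho,e).
\end{align}
These are classical quantities \cite[Ch.~10]{CK}. The function $\Phi_i^0$ is Gallager's function optimized over the input, $r_i^0$ is the inverse of the sphere-packing exponent of $V_i$, and $r_i^0(0)$ is the capacity of $V_i$. The \emph{critical exponent} $E_i^{\rm cr}$ is the point where $r_i^0$ has a supporting line of slope $-1$.

Let $V_i^{[\rho]}$ be the matrix with entries $V_i(y\mid x)^{1/(1+\rho)}$, and put
\begin{equation}
 \Zs_i=[1,\infty)\cup\{\rho\in[0,1]:\operatorname{rank}V_i^{[\rho]}<|\X_i|\}.
\end{equation}
The Gram determinant of the rows of $V_i^{[\rho]}$ is analytic in $\rho>-1$ and nonzero at $0$. Hence $\Zs_i\cap[0,1]$ is finite and does not contain $0$.

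\begin{definition}[Admissible exponent]
A number $e\ge0$ is \emph{admissible} for $V_i$ if $\sup_{\rho\in\Zs_i}\phi_i(\rho,e)<r_i^0(e)$.
\end{definition}

Both sides are continuous in $e$, and the left side is nonnegative because $\Phi_i^0$ is bounded. We record three facts.

First, all sufficiently small exponents are admissible. Mixing each row of $V_i$ with $p_iV_i$, with weight $t$ on the latter, gives $\phi_i(\rho,0)\le(1-t)r_i^0(0)+O(t^2)/\rho$. So $0$ is admissible, and continuity does the rest.

Second, all but finitely many $e<E_i^{\rm cr}$ are admissible. If such an $e$ is not, then $r_i^0$ has a supporting line of slope $-1/\rho$ at $e$ for some $\rho\in\Zs_i\cap(0,1)$. Strict convexity of the divergence makes the sphere-packing curve strictly convex, so each such $\rho$ excludes at most one $e$.

Third, for a binary-input link every $e<E_i^{\rm cr}$ is admissible, since the two rows of $V_i^{[\rho]}$ are never proportional.

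\subsection{A Two-Sided Coupling Inequality}
For $0<s\le1/2$, let $B_s$ be the channel on an alphabet $\U$ that keeps its input with probability $s$ and otherwise outputs a uniform letter. For a law $P$ on $\U^N$ and a law $\mu$ on $\U$, define the \emph{defect}
\begin{equation}\label{eq:defect}
 S_s(P\|\mu)=D\bigl(PB_s^N\,\big\|\,(\mu B_s)^N\bigr).
\end{equation}
It is convex in $P$ and at most $N\ln(2|\U|)$. A good code of type $\mu$ can have defect $o(N)$ although $D(P\|\mu^N)$ is of order $N$.

\begin{lemma}[Cost of weak dependence]\label{lem:coupling}
Fix alphabets $\U_1,\dots,\U_K$ and $s_1,\dots,s_K\in(0,1/2]$. There are constants $\kappa_0,C>0$ with the following property. Let $\mu$ be a strictly positive law on $\prod_j\U_j$ whose dependence density $\psi$ satisfies $\|\psi\|_\infty\le\kappa\le\kappa_0$. Let $N\ge1$, let $P_j$ be any laws on $\U_j^N$, and put $S=\sum_jS_{s_j}(P_j\|\mu_j)$.

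(a) Every coupling $P$ of $P_1,\dots,P_K$ satisfies
\begin{equation}\label{eq:forward}
 D\Bigl(P\Big\|\prod_jP_j\Bigr)\ge\Ex_P\psi_N-C\kappa S .
\end{equation}

(b) There is a law $P'$ whose marginals satisfy $P_j'\le CNP_j$ and for which
\begin{equation}\label{eq:reverse}
 P'\le CN\,e^{\psi_N+C\kappa S}\prod_jP_j .
\end{equation}
\end{lemma}

If $P_j=\mu_j^N$, then $S=0$ and the coupling $\mu^N$ has density exactly $e^{\psi_N}$. Part (a) says that codebooks with small defect cannot be correlated much more cheaply than this. Part (b) says that they can be correlated at nearly this price. The proof is in Appendix~\ref{app:coupling}.

\subsection{Exact Exponents}
\begin{theorem}[Rate--reliability tradeoff]\label{thm:main}
Let $V$ be a regular product channel, and for each $i$ let $\mathcal E_i$ be a compact set of exponents admissible for $V_i$. There is $\eps_0>0$ such that
\begin{equation}
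 \mathsf R_\lambda(W,E)=J_\lambda(E)
\end{equation}
for all $\lambda\in(0,1]^K$, all $W$ with $d(W,V)\le\eps_0\min_i\lambda_i$, and all $E$ with $E_i\in\mathcal E_i\setminus\{0\}$. This value is approached by independent constant-composition codes, with each receiver using only its own codebook.
\end{theorem}

The sets $\mathcal E_i$ may contain $0$. One neighborhood therefore serves for all rates up to capacity.

\begin{corollary}[Reliability function]\label{cor:rel}
Suppose that every exponent in $[0,\bar e]$ is admissible for every $V_i$, where $\bar e>0$. Put $J(e)=\max_p\sum_ir_i(p,e)$. If $d(W,V)$ is sufficiently small and $J(\bar e)<R<\Csum(W)$, then $E^*(R)$ is the unique solution $e$ of $J(e)=R$.
\end{corollary}

The formula generally differs from two simpler candidates. Fix $p$, and let $\imath$ be the information density of $(X_i,Y_i)$ under $\bar p\times W_i$. Write $Q=(1+f)(\bar p\times W_i)$, where $f$ is orthogonal to all functions of a single input. To leading order the divergence is $\Ex f^2/2$ and the change in mutual information is $\Ex[f\imath]$. Hence $r_i(p,e)=I(X_i;Y_i)-\sqrt{2v_ie}+O(e)$, with
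\begin{equation}
 v_i=\Var\imath-\sum_{j=1}^K\Var\Ex[\imath\mid X_j].
\end{equation}
Variances of this form are familiar from constant-composition multiple-access codes \cite{SMG}. Replacing the interferers by memoryless noise subtracts only the term $j=i$, which can only lower the rate. Changing only the channel law, with independent inputs, replaces $v_i$ by $\Ex\Var(\imath\mid X)$. This is strictly smaller than $v_i$ unless $\Ex[\imath\mid X]$ is a sum of one-user functions.

For antipodal signaling with hard decisions, the answer has a closed form. Write $H_{\rm b}$ and $D_{\rm b}$ for binary entropy and divergence.

\begin{corollary}[Hard decisions]\label{cor:bpsk}
Let $Y_i=\operatorname{sgn}(\sum_jh_{ij}X_j+Z_i)$, with $X_j\in\{\pm1\}$, standard Gaussian $Z_i$, and fixed $h_{ii}>0$. Let $\bar e$ be smaller than the critical exponents of all $K$ interference-free links. If the cross gains are sufficiently small, then for all $E\in(0,\bar e]^K$ the supremum of $E$-achievable sum rates is
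\begin{equation}
 \sum_{i=1}^K\bigl[\ln2-H_{\rm b}(\vartheta_i)\bigr].
\end{equation}
Here $\theta_i=\Pr\{Y_i\ne X_i\}$ under independent uniform inputs, and $\vartheta_i\in(\theta_i,1/2)$ solves $D_{\rm b}(\vartheta_i\|\theta_i)=E_i$.
\end{corollary}

Above capacity, $P_c$ depends on the joint law of the outputs. For a law $Q$ on $\X\times\Y$ and $\beta\ge0$, put
\begin{align}
 \mathsf I(Q)&=\sum_iI_Q(X_i;Y_i),\\
 \mathsf D(Q)&=D\Bigl(Q\Big\|\Bigl(\prod_jQ_{X_j}\Bigr)\times W\Bigr),\\
 \Omega(\beta)&=\max_Q\{\beta\,\mathsf I(Q)-\mathsf D(Q)\}.\label{eq:Omega}
\end{align}

\begin{theorem}[Strong converse exponent]\label{thm:sc}
For every regular product channel $V$ there are $\eps_1,\beta_0,R_0>0$ such that the following hold whenever $d(W,V)\le\eps_1$. Let $G(R)=\max_{0\le\beta\le\beta_0}\{\beta R-\Omega(\beta)\}$.

(a) Every code of any length $N$ with $\sum_i\ln M_i\ge NR$ has $P_c\le e^{-NG(R)}$. Moreover, $G(R)>0$ for $R>\max_pF_W(p)$. In particular, $\Csum(W)=\max_pF_W(p)$.

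(b) $G^*(R)=G(R)$ for $\Csum(W)<R<\Omega(\beta_0)/\beta_0$.

(c) If $W=\prod_iW_i$, then $\Omega(\beta_0)/\beta_0\ge\Csum(W)+R_0$.
\end{theorem}

\section{Proof of the Main Results}\label{sec:proof}
We first bound the information at one receiver under an arbitrary law of the codewords and outputs. In this bound the intended user pays for its defect in full, while all defects together return only a small fraction. For Theorem~\ref{thm:main} we apply the bound to a law built from Lemma~\ref{lem:coupling}(b). For Theorem~\ref{thm:sc} we apply it to the law conditioned on correct decoding.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $V$ and, for Theorem~\ref{thm:main}, on the sets $\mathcal E_i$. The same holds for the constants in $O(\cdot)$, unless stated otherwise. Whenever $p$ is fixed, we delete from $\X_j$ the letters with $p_j(x_j)=0$. There are finitely many subalphabets, and no estimate below uses a lower bound on the remaining probabilities $p_j(x_j)$. The constants are therefore uniform in $p$.

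\subsection{Relative-Entropy Estimates}
The entries of $B_s$ are at least $1/(2|\U|)$. Together with Pinsker's inequality, this gives
\begin{align}\label{eq:smooth}
 \tfrac12s^2\|\pi-\mu\|_1^2&\le D(\pi B_s\|\mu B_s)\le\chi^2(\pi B_s\|\mu B_s)\nonumber\\
 &\le2|\U|s^2\|\pi-\mu\|_1^2 .
\end{align}
Suppose that $P,Q$ have entries at least $b$, and that $h$ has zero sum and $\|h\|_\infty\le b/2$. Comparing denominators in the formula $D(P\|Q)=\int_0^1(1-t)\sum\frac{(P-Q)^2}{Q+t(P-Q)}\,\mathrm dt$ gives
\begin{equation}\label{eq:shift}
 D(P+h\|Q+h)\le\bigl(1+2\|h\|_\infty/b\bigr)D(P\|Q).
\end{equation}
For strictly positive $Q,Q'$ and $m>1$,
\begin{equation}\label{eq:triangle}
 D(P\|Q)\le\frac{m}{m-1}D(P\|Q')+\frac{\ln\sum Q'^{\,m}Q^{1-m}}{m-1}.
\end{equation}
To see this, write $D(P\|Q)=D(P\|Q')+\Ex_P\ln(Q'/Q)$ and apply $\Ex_Pf\le D(P\|Q')+\ln\Ex_{Q'}e^f$ to $f=(m-1)\ln(Q'/Q)$. Finally, in the setting of Lemma~\ref{lem:coupling}(a),
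\begin{equation}\label{eq:identity}
 D\Bigl(P\Big\|\prod_jP_j\Bigr)-\Ex_P\psi_N
 =D(P\|\mu^N)-\sum_jD(P_j\|\mu_j^N).
\end{equation}

\begin{lemma}\label{lem:scaling}
If $\ln\mu(u)=g(u)+\sum_jc_j(u_j)$, then the dependence density of $\mu$ satisfies $\|\psi\|_\infty\le2(K+1)\|g\|_\infty$.
\end{lemma}
\begin{proof}
After absorbing $\ln\mu_j$ into $c_j$, we have $\psi=g+\sum_jc_j$. The $j$th marginal condition reads
\[
 e^{-c_j(u_j)}=\sum_{(u_l)_{l\ne j}}e^{g(u)}\prod_{l\ne j}\mu_l(u_l)e^{c_l(u_l)} .
\]
So each $c_j$ has oscillation at most $2\|g\|_\infty$, and $\psi$ has oscillation at most $2(K+1)\|g\|_\infty$. Also $\min\psi\le0\le\max\psi$.
\end{proof}

The next lemma extends the usual tensorization of the less-noisy order to an output that is generated only approximately by a memoryless channel.

\begin{lemma}\label{lem:hybrid}
Let $L,B$ be strictly positive channels from $\U$, let $\mu$ be a law on $\U$, and let $\varsigma\in\{+1,-1\}$ and $a\ge0$. Suppose that
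\begin{equation}\label{eq:hyp}
 \varsigma\bigl[D(\zeta\|\mu L)-D(\pi B\|\mu B)\bigr]\le aD(\zeta\|\pi L)
\end{equation}
for all laws $\pi$ on $\U$ and $\zeta$ on the output alphabet of $L$. Then every jointly distributed pair $(\bU,\bT)$ satisfies
\begin{multline}
 \varsigma\bigl[D(P_{\bT}\|(\mu L)^N)-D(P_{\bU}B^N\|(\mu B)^N)\bigr]\\
 \le aD(P_{\bT|\bU}\|L^N|P_{\bU}).
\end{multline}
\end{lemma}
\begin{proof}
Generate $\bZ$ from $\bU$ through $B^N$, conditionally independently of $\bT$. Put $\Xi_t=(T_1,\dots,T_{t-1},Z_{t+1},\dots,Z_N)$ and $\pi_t=P_{U_t|\Xi_t}$. Then $P_{Z_t|\Xi_t}=\pi_tB$. Replacing $Z_t$ by $T_t$ one coordinate at a time shows that the difference in brackets equals
\[
 \sum_t\Ex\bigl[D(P_{T_t|\Xi_t}\|\mu L)-D(\pi_tB\|\mu B)\bigr].
\]
Apply \eqref{eq:hyp} to each term. By joint convexity,
\[
 \Ex D(P_{T_t|\Xi_t}\|\pi_tL)\le\Ex D\bigl(P_{T_t|\Xi_t,\bU}\|L(\cdot\mid U_t)\bigr).
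\]
Since $P_{T_t|\Xi_t,\bU}=P_{T_t|T_1,\dots,T_{t-1},\bU}$, the right sides sum to $D(P_{\bT|\bU}\|L^N|P_{\bU})$.
\end{proof}

\subsection{The Information at One Receiver}
For a strictly positive $Q\in\mathcal Q_i(p)$, write
\begin{equation}\label{eq:notation}
 A=Q_{Y_i|X_i},\quad q=p_iA,\quad \imath=\ln\frac Aq,\quad
 \omega=\ln\frac{Q}{\bar p\times A}.
\end{equation}
The function $\omega$ is the dependence density of $Q$ when $Q$ is viewed as a law of the $K$ variables $(X_i,Y_i)$ and $X_j$, $j\ne i$.

\begin{lemma}\label{lem:receiver}
For every $\sigma>0$ there are $s\in(0,1/2]$ and $\gamma_0,C>0$, depending only on $\sigma$ and the alphabets, with the following property. Suppose that $\|\omega\|_\infty\le\gamma\le\gamma_0$ and that
\begin{equation}\label{eq:rank}
 \|vA\|_1\ge\sigma\|v\|_1\quad\text{for all real row vectors }v.
\end{equation}
Let $P$ be any law of $(\bX_1,\dots,\bX_K,\bY_i)$, with input marginals $P_j$. Put $S_j=S_s(P_j\|p_j)$ and
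\begin{equation}\label{eq:Delta}
 \Delta=D(P\|Q^N)-\sum_jD(P_j\|p_j^N).
\end{equation}
Then
\begin{equation}\label{eq:receiver}
 I_P(\bX_i;\bY_i)\le\Ex_P\imath_N+4\Delta+C\gamma\sum_jS_j-S_i .
\end{equation}
Without \eqref{eq:rank}, the same bound holds with the last term omitted.
\end{lemma}
\begin{proof}
Choose $s,s'\le1/2$ with $8|\X_j|s^2\le\sigma^2$ and $4|\X_j||\Y_j|s'^2\le s^2$ for all $j$. Put $\Gamma=D(P_{\bY_i|\bX_i}\|A^N|P_i)$ and $D_Y=D(P_{\bY_i}\|q^N)$. Then
\begin{equation}\label{eq:MI}
 I_P(\bX_i;\bY_i)=\Ex_P\imath_N+\Gamma-D_Y .
\end{equation}

\emph{The output divergence:} Pinsker's inequality, \eqref{eq:rank}, and \eqref{eq:smooth} give
\begin{align*}
 D(\zeta\|p_iA)+D(\zeta\|\pi A)&\ge\tfrac14\|(\pi-p_i)A\|_1^2\\
 &\ge D(\pi B_s\|p_iB_s).
\end{align*}
Lemma~\ref{lem:hybrid} with $\varsigma=-1$ and $a=1$ yields
\begin{equation}\label{eq:own}
 D_Y\ge S_i-\Gamma .
\end{equation}

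\emph{The defect of the pair:} Let $L$ be the channel that maps $x_i$ to $(x_i,Y)$, with $Y\sim A(\cdot\mid x_i)$, and then applies $B_{s'}$ on $\X_i\times\Y_i$. By \eqref{eq:smooth} and the choice of $s'$, we have $\chi^2(\pi L\|p_iL)\le D(\pi B_s\|p_iB_s)$. Hence \eqref{eq:triangle} with $m=2$ gives \eqref{eq:hyp} with $\varsigma=1$, $a=2$, and $B=B_s$.

Let $\bT$ be the image of $(\bX_i,\bY_i)$ under $B_{s'}^N$. Data processing gives $D(P_{\bT|\bX_i}\|L^N|P_i)\le\Gamma$. Lemma~\ref{lem:hybrid} therefore yields
\begin{equation}\label{eq:pair}
 S_{s'}(P_{\bX_i\bY_i}\|p_i\times A)\le S_i+2\Gamma .
\end{equation}

\emph{The conditional divergence:} Apply Lemma~\ref{lem:coupling}(a) to the variables $(X_i,Y_i)$ and $X_j$, $j\ne i$, with $\mu=Q$. The right side of \eqref{eq:identity} is then $\Delta-\Gamma$. By \eqref{eq:pair},
\[
 \Delta-\Gamma\ge-C\gamma\Bigl(2\Gamma+\sum_jS_j\Bigr).
\]
For small $\gamma_0$ this gives $\Gamma\le2\Delta+2C\gamma\sum_jS_j$. By \eqref{eq:own}, the quantity $\Gamma-D_Y$ in \eqref{eq:MI} is at most $2\Gamma-S_i$. Without \eqref{eq:rank} it is still at most $2\Gamma$. Both claims follow.
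\end{proof}

\subsection{The Single-Letter Problem and Achievability}\label{sub:single}
In this subsection and the next, $\eps=\eps_0\min_i\lambda_i$, so $d(W,V)\le\eps$. The constant $\eps_0$ is chosen last, small enough for all estimates. For $\rho\ge0$, define
\begin{equation}\label{eq:Phi}
 \Phi_i(\rho,p)=\min_{Q\in\mathcal Q_i(p)}\{D(Q\|\bar p\times W_i)+\rho I_Q(X_i;Y_i)\}.
\end{equation}
Taking $Q=\bar p\times W_i$, or taking $Y_i$ uniform and independent of the inputs, shows that $0\le\Phi_i\le\min\{\rho\ln|\X_i|,C\}$. The program \eqref{eq:r} is convex and strictly feasible, so
\begin{equation}\label{eq:dual}
 r_i(p,e)=\sup_{\rho>0}\frac{\Phi_i(\rho,p)-e}{\rho}.
\end{equation}
Convexity in $e$ gives, for $0<\eta<e$,
\begin{equation}\label{eq:modulus}
 r_i(p,e-\eta)\le r_i(p,e)+\frac\eta e\ln|\X_i| .
\end{equation}
Both terms in \eqref{eq:Phi} are continuous functions of $Q$ alone. If $p_j'=(1-t)p_j+tp_j''$ for all $j$ and $Q\in\mathcal Q_i(p)$, then $(1-t)Q+t(\bar p''\times W_i)\in\mathcal Q_i(p')$. Together with compactness and \eqref{eq:modulus}, this shows that $\Phi_i$ and $r_i$ are continuous in $p$. In particular, the maximum in \eqref{eq:J} exists.

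\subsubsection{The minimizing law}
The objective in \eqref{eq:Phi} is strictly convex. Its minimizer $Q$ is therefore unique and continuous in $\rho$. With $i$ and $p$ understood, put
\[
 e(\rho)=D(Q\|\bar p\times W_i),\qquad I(\rho)=I_Q(X_i;Y_i).
\]
Then $e(0)=0$ and $e(\rho)+\rho I(\rho)=\Phi_i(\rho,p)$.

The minimizer is strictly positive. Otherwise, moving toward $\bar p\times W_i$ would decrease the divergence with infinite slope, while the convex term $I_Q$ would grow at most linearly. In the notation \eqref{eq:notation}, the Lagrange conditions are
\begin{equation}\label{eq:KKT}
 \ln\frac{Q(x,y)}{\bar p(x)W_i(y\mid x)}+\rho\,\imath(x_i,y)=\sum_ja_j(x_j).
\end{equation}
Averaging under $Q$ gives $\sum_j\ip{p_j}{a_j}=\Phi_i(\rho,p)$.

\begin{lemma}\label{lem:tilt}
The following hold uniformly in $p$ and $\rho\ge0$.

(a) $\|\omega\|_\infty\le C\eps$, and the dependence density $\psi$ of $Q_X$ satisfies $\|\psi\|_\infty\le C_0\eps\min\{\rho,1\}$ for a constant $C_0$.

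(b) All entries of $q$, $A$, and $Q_{Y_i|X}$ are at least $c$, and $|Q_{Y_i|X}(y\mid x)-A(y\mid x_i)|\le C\eps$.

(c) With a normalizing factor $Z(x_i)\le1$,
\begin{equation}\label{eq:Aform}
 A(y\mid x_i)=\frac{V_i^{[\rho]}(y\mid x_i)\,q(y)^{\rho/(1+\rho)}}{Z(x_i)}\;e^{O(\eps)/(1+\rho)} .
\end{equation}

(d) If $\Phi_i^V$ denotes \eqref{eq:Phi} for the channel $V$, then $|\Phi_i(\rho,p)-\Phi_i^V(\rho,p)|\le C\rho\eps$.
\end{lemma}
\begin{proof}
By \eqref{eq:KKT}, $\ln Q$ is the sum of $\ln(W_i/V_i)=O(\eps)$, a function of $(x_i,y)$, and functions of the single inputs. Lemma~\ref{lem:scaling} gives $\|\omega\|_\infty\le C\eps$.

Substitute $Q=(\bar p\times A)e^\omega$ in \eqref{eq:KKT} and fix the interfering inputs. This gives
\begin{equation}\label{eq:logA}
 (1+\rho)\ln A=\ln V_i+\rho\ln q+b(x_i)+O(\eps)
\end{equation}
for some function $b$. Normalizing the rows proves \eqref{eq:Aform}, where $Z(x_i)=\sum_yV_i^{[\rho]}q^{\rho/(1+\rho)}\le1$ by H\"older's inequality.

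Averaging \eqref{eq:Aform} over $p_i$ gives $q\ge(\alpha e^{-C\eps})^{1/(1+\rho)}q^{\rho/(1+\rho)}$. Hence $q\ge\alpha e^{-C\eps}$, and then the same bound holds for $A$. By \eqref{eq:logA}, $(1+\rho)\imath(x_i,\cdot)$ has oscillation at most $C$. Its minimum is nonpositive and its maximum is nonnegative, so $|\imath|\le C/(1+\rho)$.

Next, \eqref{eq:KKT} gives $Q_X=\bar p\,e^{\sum_ja_j}\sum_yW_ie^{-\rho\imath}$. We have
\begin{align*}
 \Bigl|\sum_y(W_i-V_i)e^{-\rho\imath}\Bigr|
 &=\Bigl|\sum_y(W_i-V_i)(e^{-\rho\imath}-1)\Bigr|\\
 &\le C\eps\min\{\rho,1\}.
\end{align*}
The sum $\sum_yV_ie^{-\rho\imath}$ is at least $c$ and depends only on $x_i$. Lemma~\ref{lem:scaling} now gives the bound on $\psi$. Since $Q_{Y_i|X}=Ae^{\omega-\psi}$, part (b) follows.

For (d), keep $Q_X$ and replace $Q_{Y_i|X}$ by $Q_{Y_i|X}+V_i-W_i$. By \eqref{eq:shift}, the divergence of the new law from $\bar p\times V_i$ is at most $(1+C\eps)e(\rho)$, and $e(\rho)\le\rho\ln|\X_i|$. By (b), the mutual information changes by at most $C\eps$. Thus $\Phi_i^V\le\Phi_i+C\rho\eps$. Starting from the minimizer for $V$ gives the opposite inequality.
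\end{proof}

\subsubsection{Choice of constants}
By data processing, $\Phi_i^V(\rho,p)$ depends only on $p_i$, and its maximum over $p_i$ is $\Phi_i^0(\rho)$. Lemma~\ref{lem:tilt}(d) and \eqref{eq:dual} therefore give
\begin{align}
 \frac{\Phi_i(\rho,p)-e}{\rho}&\le\phi_i(\rho,e)+C\eps,\label{eq:cmp1}\\
 r_i(p,e)&\le r_i^0(e)+C\eps,\label{eq:cmp2}\\
 J_\lambda(E)&\ge\sum_i\lambda_ir_i^0(E_i)-C\eps .\label{eq:cmp3}
\end{align}
Suppose that numbers $R_j\le r_j^0(E_j)+C\eps$ satisfy $\sum_j\lambda_jR_j\ge J_\lambda(E)-\eps$. Then \eqref{eq:cmp3} gives $\lambda_i(r_i^0(E_i)-R_i)\le C\eps$, that is,
\begin{equation}\label{eq:local}
 R_i\ge r_i^0(E_i)-C\eps_0\quad\text{for every }i .
\end{equation}

By admissibility, compactness of $\mathcal E_i$, and continuity of $\phi_i$, there is $c_0>0$ such that, for all $i$ and $e\in\mathcal E_i$, we have $r_i^0(e)\ge2c_0$ and
\begin{equation}\label{eq:gap}
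 \phi_i(\rho,e)\ge r_i^0(e)-c_0\ \Longrightarrow\ \dist(\rho,\Zs_i)\ge c_0 .
\end{equation}
The set of $\rho\ge0$ with $\dist(\rho,\Zs_i)\ge c_0$ is a compact subset of $[0,1)$ on which $V_i^{[\rho]}$ has full row rank. In \eqref{eq:Aform}, the row factors are at least $1$ and the column factors are at least $c$. Hence there is $\sigma>0$ such that \eqref{eq:rank} holds for all such $\rho$ and all $p$, once $\eps_0$ is small. We fix this $\sigma$ and the corresponding $s$ from Lemma~\ref{lem:receiver}.

\subsubsection{Achievability}
This part is the standard method-of-types argument \cite{CK,PW}. Let $p$ attain \eqref{eq:J}. By \eqref{eq:cmp2}, the numbers $r_i(p,E_i)$ satisfy \eqref{eq:local}. By \eqref{eq:cmp1} and \eqref{eq:gap}, the supremum in \eqref{eq:dual} may then be restricted to $\rho<1$. So for every $R_i<r_i(p,E_i)$ there is $\rho\in(0,1)$ with $\Phi_i(\rho,p)-\rho R_i>E_i$.

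Draw all codewords independently and uniformly from type classes whose types $p^{(N)}$ converge to $p$. Receiver $i$ selects the codeword in its own codebook that has the largest empirical mutual information with $\bY_i$. The inputs and $\bY_i$ have joint type $Q$ with probability at most $\exp\{-ND(Q\|\bar p^{(N)}\times W_i)+o(N)\}$. Given this type, the union bound limits the error probability to $\exp\{-N\rho(I_Q(X_i;Y_i)-R_i)+o(N)\}$. Summing over types gives
\[
 \Ex P_{e,i}\le\exp\{-N(\Phi_i(\rho,p)-\rho R_i)+o(N)\}.
\]
By Markov's inequality, one code meets all $K$ bounds up to a factor $K+1$. Hence $\mathsf R_\lambda(W,E)\ge J_\lambda(E)$.

\subsection{The Sphere-Packing Converse}\label{sub:converse}
Let $(R_i)$ be $E$-achievable, and fix a corresponding sequence of codes. Put
\[
 \rho_*=\min_i\frac{E_i}{2+2\ln|\X_i|},\qquad \bar\delta=1+\sum_j\ln(2|\X_j|),
\]
and fix $0<\eta\le\min\{1,\eps\rho_*\}$. In particular $\eta\le E_i/2$. Terms written $o(\cdot)$ may depend on $\eps$, $E$, $\eta$, and the code sequence.

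\subsubsection{Codeword laws with a stable defect}
Let $P_j^{\rm c}$ be the law of user $j$'s codeword. Choose any type $p_j$, depending on $N$, whose probability under $P_j^{\rm c}$ is at least $\frac12(N+1)^{-|\X_j|}$. Among all laws $P$ on the codewords of that type, let $P_j$ maximize
\begin{equation}
 S_s(P\|p_j)-\sqrt N\,\ln\max_{\mathbf x}\frac{P(\mathbf x)}{P_j^{\rm c}(\mathbf x)},
\end{equation}
and put $\delta_j=S_s(P_j\|p_j)/N$. The defect is $O(N)$, so comparison with $P_j^{\rm c}$ conditioned on the type gives
\begin{equation}\label{eq:dominate}
 P_j\le e^{O(\sqrt N)}P_j^{\rm c}.
\end{equation}
Every law $P'\le\Lambda P_j$ satisfies
\begin{equation}\label{eq:flat}
 N\delta_j-\sqrt N\le S_s(P'\|p_j)\le N\delta_j+\sqrt N\ln\Lambda .
\end{equation}
The upper bound is immediate from maximality. For the lower bound, write $P_j=aP'+(1-a)P''$ with $a=1/(2\Lambda)$. Then $P''\le P_j/(1-a)$. Convexity and the upper bound for $P''$ give
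\[
 N\delta_j\le aS_s(P'\|p_j)+(1-a)\Bigl(N\delta_j+\sqrt N\ln\frac1{1-a}\Bigr).
\]
Now use $(1-a)\ln\frac1{1-a}\le a$.

\subsubsection{A change of measure for one receiver}
\begin{lemma}\label{lem:test}
There are constants $C_1,C$ such that the following holds for all large $N$. Fix $i$, and suppose that $\rho\ge\rho_*$ and $\eta+\sum_j\delta_j\le\delta\le\bar\delta$ satisfy
\begin{equation}\label{eq:budget}
 e(\rho)+C_1\rho\eps\delta\le E_i-\eta .
\end{equation}

(a) If $\delta=\bar\delta$, then $R_i\le I(\rho)+C\eps$.

(b) If $I(\rho)\ge c_0$ and $\dist(\rho,\Zs_i)\ge c_0$, then
\begin{equation}
 R_i\le I(\rho)+C\eps\delta-\delta_i .
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ minimize \eqref{eq:Phi}. Put $\mu=Q_X$, $\widetilde W=Q_{Y_i|X}$, and $\kappa=C_0\eps\min\{\rho,1\}$. The product $\kappa\delta$ has a positive lower bound independent of $N$. For large $N$, any $o(N)$ term can therefore be absorbed into $N\kappa\delta$.

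\emph{Aligned codewords:} Apply Lemma~\ref{lem:coupling}(b) to $\mu$ and $P_1,\dots,P_K$. Condition the resulting law on its most probable joint type $\widehat Q$, and call the outcome $P'$. The marginals of $\widehat Q$ are the $p_j$. There are polynomially many joint types, so
\begin{equation}\label{eq:density}
 P'\le\exp\{N\ip{\widehat Q}{\psi}+CN\kappa\delta\}\prod_jP_j ,
\end{equation}
and each $P_j'/P_j$ is polynomially bounded. By \eqref{eq:flat},
\begin{equation}\label{eq:defects}
 S_s(P_j'\|p_j)=N\delta_j+o(N),\qquad \sum_jS_s(P_j'\|p_j)\le N\delta .
\end{equation}
The product of the marginals minimizes the divergence from $P'$ to a product law. Hence \eqref{eq:density} gives
\begin{equation}\label{eq:TC}
 D\Bigl(P'\Big\|\prod_jP_j'\Bigr)\le N\ip{\widehat Q}{\psi}+CN\kappa\delta .
\end{equation}

\emph{Locating the joint type:} Let $f$ be a function on $\X$ with $\|f\|_\infty\le1$, and put $h=\sqrt{\kappa\delta}$. Let $\mu^h$ minimize $D(\cdot\|\mu)-h\ip{\cdot}{f}$ among the laws with marginals $p_j$. It has the form $\mu^h=\mu\,e^{hf+\sum_jc_j}$, where $c_j$ depends only on $x_j$. By the variational formula and Hoeffding's lemma,
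\begin{align*}
 \sum_j\ip{p_j}{c_j}&=D(\mu^h\|\mu)-h\ip{\mu^h}{f}\\
 &\ge-\ln\ip{\mu}{e^{hf}}\ge-h\ip{\mu}{f}-h^2/2 .
\end{align*}
The dependence density of $\mu^h$ is $\psi^h=\psi+hf+\sum_jc_j$. By Lemma~\ref{lem:scaling}, $\|\psi^h\|_\infty\le C(\kappa+h)$, which is below $\kappa_0$ for small $\eps_0$. Lemma~\ref{lem:coupling}(a) for $\mu^h$ and $P'$, combined with \eqref{eq:defects} and \eqref{eq:TC}, gives $\ip{\widehat Q}{\psi^h-\psi}\le C(\kappa+h)\delta$. Therefore
\[
 h\ip{\widehat Q-\mu}{f}\le h^2/2+C(\kappa+h)\delta .
\]
Dividing by $h$ and maximizing over $f$ gives
\begin{equation}\label{eq:dev}
 \|\widehat Q-\mu\|_1\le C\bigl(\delta+\sqrt{\kappa\delta}\bigr).
\end{equation}

\emph{Correcting the test channel:} The square root in \eqref{eq:dev} is too large to be paid for by the defect. We cancel its effect by a small change of channel, whose cost is quadratic.

By Lemma~\ref{lem:tilt}(b), the function $F(x)=\sum_y\widetilde W(y\mid x)\imath(x_i,y)$ is within $C\eps$ of a function of $x_i$. Since $\widehat Q$ and $\mu$ have the same $i$th marginal, \eqref{eq:dev} allows us to write
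\[
 \ip{\widehat Q-\mu}{F}=u_1+u_2,\quad |u_1|\le C\eps\delta,\quad |u_2|\le C\eps\sqrt{\kappa\delta}.
\]
In case (a), $\kappa\le\delta$, so we take $u_2=0$ and $W'=\widetilde W$. In case (b), put
\[
 W'(y\mid x)=\widetilde W(y\mid x)-\frac{u_2}{z}\bigl(A(y\mid x_i)-q(y)\bigr),
\]
where
\[
 z=\sum_{x_i,y}p_i(A-q)\imath=I(\rho)+D(q\|A|p_i)\ge c_0 .
\]
For small $\eps_0$, $W'$ is a channel with entries at least $c$. Recall that $\ip{\mu}{F}=I(\rho)$. In both cases,
\begin{align}
 \ip{\widehat Q\times W'}{\imath}&=I(\rho)+u_1,\label{eq:mean}\\
 D(W'\|\widetilde W|\widehat Q)&\le Cu_2^2\le C\kappa\delta .\label{eq:cost}
\end{align}

Define the \emph{test law} as follows. Draw the codewords from $P'$, draw $\bY_i$ through $W'^N$, and draw each message independently and uniformly among those mapped to its codeword.

\emph{The likelihood ratio:} By \eqref{eq:dominate} and \eqref{eq:density}, the log-likelihood ratio of the test law to the true law is at most
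\begin{equation}\label{eq:LLR}
 \sum_{t=1}^N\Bigl[\psi(X_t)+\ln\frac{W'(Y_{i,t}\mid X_t)}{W_i(Y_{i,t}\mid X_t)}\Bigr]+CN\kappa\delta ,
\end{equation}
where $X_t$ is the input tuple at time $t$. Equation \eqref{eq:KKT} says that $\psi+\ln(\widetilde W/W_i)=\sum_ja_j-\rho\imath$. Given any codeword tuple in the support of $P'$, the sum in \eqref{eq:LLR} therefore has mean
\begin{multline*}
 N\bigl[\Phi_i(\rho,p)-\rho(I(\rho)+u_1)+D(W'\|\widetilde W|\widehat Q)\bigr]\\
 \le N\bigl[e(\rho)+C\rho\eps\delta\bigr].
\end{multline*}
Its terms are conditionally independent and bounded. By Chebyshev's inequality there is a constant $C_1$ such that \eqref{eq:LLR} is at most $N[e(\rho)+C_1\rho\eps\delta]$ with test probability $1-o(1)$. This defines $C_1$; we have not yet used \eqref{eq:budget}.

By \eqref{eq:budget}, the error probability of decoder $i$ under the test law is at most $o(1)+e^{N(E_i-\eta)}P_{e,i}=o(1)$. Under the same law, each message of user $i$ has probability at most $e^{o(N)}/M_i$, and the message is independent of $\bY_i$ given $\bX_i$. Fano's inequality gives
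\begin{equation}\label{eq:fano}
 NR_i\le I(\bX_i;\bY_i)+o(N),
\end{equation}
with the mutual information computed under the test law.

\emph{The mutual information:} For the test law, \eqref{eq:identity}, \eqref{eq:TC}, and \eqref{eq:cost} show that the quantity \eqref{eq:Delta} is
\begin{align*}
 \Delta&=D\Bigl(P'\Big\|\prod_jP_j'\Bigr)-N\ip{\widehat Q}{\psi}+ND(W'\|\widetilde W|\widehat Q)\\
 &\le CN\eps\delta .
\end{align*}
Apply Lemma~\ref{lem:receiver} with $\gamma=C\eps$, using \eqref{eq:defects} and \eqref{eq:mean}. In case (b), condition \eqref{eq:rank} holds, and we obtain $I(\bX_i;\bY_i)\le N[I(\rho)+C\eps\delta-\delta_i]$. In case (a) we obtain the same bound without $-\delta_i$. Both claims now follow from \eqref{eq:fano}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
We may assume that $\sum_i\lambda_iR_i\ge J_\lambda(E)-\eps$. Fix a large $N$. The left side of \eqref{eq:budget} is continuous in $\rho$, zero at $\rho=0$, and unbounded. So for each $i$ and $\delta$ there is a $\rho$ that gives equality. Since $e(\rho)\le\rho\ln|\X_i|$ and $C_1\eps\bar\delta\le1$, this $\rho$ is at least $\rho_*$. By \eqref{eq:dual}, it satisfies
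\begin{align}
 I(\rho)&=\frac{\Phi_i(\rho,p)-E_i+\eta}{\rho}+C_1\eps\delta\label{eq:Irho}\\
 &\le r_i(p,E_i-\eta)+C_1\eps\delta .\label{eq:Irho2}
\end{align}

First take $\delta=\bar\delta$. Lemma~\ref{lem:test}(a) and \eqref{eq:Irho2} give
\begin{equation}\label{eq:crude}
 R_i\le r_i(p,E_i-\eta)+C\eps .
\end{equation}
By \eqref{eq:modulus} and \eqref{eq:cmp2}, it follows that $R_i\le r_i^0(E_i)+C\eps$. Hence \eqref{eq:local} holds.

Now take $\delta=\eta+\sum_j\delta_j$, with its own solution $\rho$ for each $i$. Since $e(\rho)\le E_i-\eta$, the minimizer is feasible in \eqref{eq:r} with $e=E_i-\eta$. By \eqref{eq:crude} and \eqref{eq:local},
\[
 I(\rho)\ge r_i(p,E_i-\eta)\ge r_i^0(E_i)-C\eps_0\ge c_0 .
\]
By \eqref{eq:Irho}, \eqref{eq:cmp1}, and $\eta/\rho\le\eps$,
\[
 \phi_i(\rho,E_i)\ge I(\rho)-C\eps\ge r_i^0(E_i)-c_0 .
\]
So \eqref{eq:gap} shows that Lemma~\ref{lem:test}(b) applies. With \eqref{eq:Irho2}, it gives
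\[
 R_i\le r_i(p,E_i-\eta)+C\eps\Bigl(\eta+\sum_j\delta_j\Bigr)-\delta_i .
\]
Multiply by $\lambda_i$ and add. The coefficient of $\delta_j$ is at most $CK\eps-\lambda_j$, which is nonpositive when $CK\eps_0\le1$. Thus
\begin{equation}\label{eq:final}
 \sum_i\lambda_iR_i\le\sum_i\lambda_ir_i(p,E_i-\eta)+\eta .
\end{equation}
Using \eqref{eq:modulus} and letting $\eta\to0$ gives $\sum_i\lambda_iR_i\le J_\lambda(E)$.
\end{proof}

\subsection{The Strong Converse Exponent}
We prove Theorem~\ref{thm:sc}. Let $0<\beta\le\beta_0\le1/(4K)$, and put $\gamma=\eps_1+\beta_0$.

\subsubsection{The maximizing law}
Fix $p$. Let $Q$ maximize $\beta\mathsf I(Q)-\mathsf D(Q)$ among the laws on $\X\times\Y$ with input marginals $p_j$.

The support of $Q$ is that of $\bar p\times W$. Otherwise, let $m>0$ be the mass that $\bar p\times W$ gives to the zeros of $Q$, and mix $Q$ with $\bar p\times W$ using a small weight $t$. Up to terms of order $t$, the entropy of $Q$ grows by $mt\ln(1/t)$, each $H(X_i,Y_i)$ grows by at most this amount, and no $H(Y_i)$ decreases. Since $K\beta<1$, the objective would increase.

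Let $A_i,\imath_i,\omega_i$ be defined by \eqref{eq:notation} for the marginal $Q_{XY_i}$. On the support, the Lagrange conditions are
\begin{equation}\label{eq:KKT2}
 \ln\frac{Q}{\bar p\times W}=\beta\sum_i\imath_i(x_i,y_i)+\sum_ja_j(x_j).
\end{equation}
Averaging under $Q$ gives $\sum_j\ip{p_j}{a_j}\ge-\Omega(\beta)$.

Put $\ell=\max_i\|\imath_i\|_\infty$. By \eqref{eq:KKT2}, $Q_{Y|X}$ is within a factor $e^{2K\beta\ell}$ of $W$. Since $W_i\ge\alpha/2$, this gives $\ell\le\ln(2/\alpha)+2K\beta\ell$, and so $\ell\le2\ln(2/\alpha)$. Hence both $Q_{Y_i|X}$ and $A_i$ equal $V_ie^{O(\gamma)}$. For small $\gamma$, condition \eqref{eq:rank} therefore holds with a $\sigma$ that depends only on $V$. Take $s$ from Lemma~\ref{lem:receiver} for this $\sigma$. Moreover,
\[
 \ln\sum_yW e^{\beta\sum_i\imath_i}=\beta\sum_i\sum_{y_i}V_i(y_i\mid x_i)\imath_i(x_i,y_i)+O(\beta\gamma).
\]
The main term is a sum of one-user functions. By \eqref{eq:KKT2} and Lemma~\ref{lem:scaling}, the dependence density of $Q_X$ satisfies $\|\psi\|_\infty\le C\beta\gamma$. It follows that $\|\omega_i\|_\infty\le C\gamma$.

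\subsubsection{Proof of (a)}
For any code,
\[
 P_c=\frac1{\prod_iM_i}\sum_{\mathbf x,\mathbf y}W^N(\mathbf y\mid\mathbf x)\prod_i\mathbf 1\{\mathbf x_i=f_i(g_i(\mathbf y_i))\}.
\]
Split the sum according to the types of $\mathbf x_1,\dots,\mathbf x_K$. Some tuple $p$ contributes an amount $P_c(p)\ge(N+1)^{-C}P_c$. Let $P$ be the law on $(\mathbf x,\mathbf y)$ proportional to these terms, and let $Q$ be the maximizer above for this $p$.

Under $P$, the codeword $\bX_i$ is a function of $\bY_i$. So $I(\bX_i;\bY_i)=H(\bX_i)\le\ln M_i$. Put $D_N=D(P\|(\prod_jP_j)\times W^N)$. Direct computation gives
\begin{align}\label{eq:Pc}
 -\ln P_c(p)&=D_N+\sum_i\bigl[\ln M_i-H(\bX_i)\bigr]\nonumber\\
 &\ge\beta NR+D_N-\beta\sum_iI(\bX_i;\bY_i).
\end{align}
Let $\Delta=D(P\|Q^N)-\sum_jD(P_j\|p_j^N)$ and $S=\sum_jS_s(P_j\|p_j)$. By \eqref{eq:KKT2},
\begin{equation}\label{eq:DN}
 D_N\ge\Delta+\beta\sum_i\Ex_P(\imath_i)_N-N\Omega(\beta).
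\end{equation}
By data processing, $\Delta$ is at least the quantity \eqref{eq:Delta} for each receiver. Lemma~\ref{lem:receiver} therefore gives
\begin{equation}\label{eq:sumI}
 \sum_iI(\bX_i;\bY_i)\le\sum_i\Ex_P(\imath_i)_N+4K\Delta-(1-C\gamma)S .
\end{equation}
Data processing, \eqref{eq:identity}, and Lemma~\ref{lem:coupling}(a) for $Q_X$ give $\Delta\ge-C\beta\gamma S$. Combining this with \eqref{eq:DN} and \eqref{eq:sumI}, we obtain
\begin{multline*}
 D_N-\beta\sum_iI(\bX_i;\bY_i)+N\Omega(\beta)\\
 \ge(1-4K\beta)\Delta+\beta(1-C\gamma)S\ge\beta(1-2C\gamma)S\ge0
\end{multline*}
for small $\gamma$. By \eqref{eq:Pc}, $P_c\le(N+1)^Ce^{-NG(R)}$. To remove the prefactor, apply this bound to $m$ independent uses of the code, take $m$th roots, and let $m\to\infty$.

A maximizer in \eqref{eq:Omega} has $\mathsf D(Q)\le\beta\ln|\X|$. By Pinsker's inequality and continuity, $\Omega(\beta)/\beta\to\max_pF_W(p)$ as $\beta\to0$. Hence $G(R)>0$ for $R>\max_pF_W(p)$. Smaller sum rates are achieved by TIN.

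\subsubsection{Proof of (b)}
Fix $Q$ with $\mathsf D(Q)<\infty$. Draw user $i$'s codewords i.i.d.\ from $Q_{X_i}$ at a rate slightly below $I_Q(X_i;Y_i)$, or use one codeword if this number is zero. Decode by joint typicality for $Q_{X_iY_i}$. The transmitted and received sequences are jointly $Q$-typical with probability at least $e^{-N\mathsf D(Q)-o(N)}$. Given this event, the other codewords remain independent of the outputs, so all decoders succeed with probability tending to one. Adding dummy messages of rate $\eta$ increases the exponent by at most $\eta$. Thus sum rate $\mathsf I(Q)$ is attainable with exponent arbitrarily close to $\mathsf D(Q)$. Concatenation gives all convex combinations of such pairs.

For $R$ in the stated interval, the concave function $\beta R-\Omega(\beta)$ vanishes at $0$, is positive somewhere, and is negative at $\beta_0$. It therefore has a maximizer $\beta^*\in(0,\beta_0)$, and $R$ is a subgradient of $\Omega$ at $\beta^*$. The function $\Omega$ is the maximum of a compact family of affine functions. So $R$ is a convex combination of slopes $\mathsf I(Q)$ of maximizers in \eqref{eq:Omega} at $\beta^*$. The same combination of the values $\mathsf D(Q)$ equals $\beta^*R-\Omega(\beta^*)=G(R)$. With (a), this proves (b).

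\subsubsection{Proof of (c)}
Let $p$ maximize $F_W$. Under $\bar p\times W$, some user $i$ has $I(X_i;Y_i)\ge\Csum(W)/K\ge c$. Let $A$ and $q$ be its averaged channel and output law. Form $Q$ by replacing the factor $W_i$ with $W_i+t(A-q)$, where $0<t\le\alpha/4$. The other users' mutual informations do not change. By convexity in the channel, that of user $i$ grows by at least $t\sum p_i(A-q)\ln(A/q)\ge ct$. Also $\mathsf D(Q)\le Ct^2$. Hence $\Omega(\beta_0)\ge\beta_0\Csum(W)+c\beta_0t-Ct^2$, and a small fixed $t$ proves (c).\hfill$\square$

\subsection{Proofs of the Corollaries}
\subsubsection{Corollary~\ref{cor:rel}}
The function $J$ is convex and nonincreasing, and it vanishes for large $e$. It is therefore continuous on $(0,\infty)$ and strictly decreasing where positive. As $e\to0$ it tends to $\max_pF_W(p)$, which is $\Csum(W)$ by Theorem~\ref{thm:sc}. So $J(e)=R$ has a unique solution, and this solution lies in $(0,\bar e)$. By Theorem~\ref{thm:main} with unit weights, every smaller exponent is compatible with sum rate $R$, and no larger one is.

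\subsubsection{Corollary~\ref{cor:bpsk}}
The reference links are binary symmetric channels, so $[0,\bar e]$ is admissible. Let $p^{\rm u}$ be the tuple of uniform laws. By data processing, $r_i(p^{\rm u},E_i)$ is at least the sphere-packing rate of the binary symmetric channel with crossover probability $\theta_i$, which is $\ln2-H_{\rm b}(\vartheta_i)$. For equality, reweight $\bar p^{\rm u}\times W_i$ so that the event $\{Y_i\ne X_i\}$ has probability $\vartheta_i$. The divergence is then $E_i$. The new law is invariant under $(x,y)\mapsto(-x,-y)$, so its input marginals are uniform and its channel from $X_i$ to $Y_i$ is symmetric.

It remains to show that $p^{\rm u}$ is optimal. Multiply all codewords by one common sign sequence, and let the receivers undo the signs. This changes no error probability. For a uniformly random sign sequence, each codeword has a type within $N^{-1/3}$ of uniform with probability tending to one. Some sign sequence therefore achieves this for half of the messages of every user. In Section~\ref{sub:converse} we may then choose types that converge to $p^{\rm u}$. Inequality \eqref{eq:final} and continuity of $r_i$ finish the proof.

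\section{Conclusion}\label{sec:conclusion}
Near a regular product channel, and for admissible exponents, neither joint code design nor interference decoding improves the tradeoff between sum rate and reliability. Codebooks that are good for their own links necessarily contain the aligned tuples that limit random codes. Avoiding such tuples costs more rate than it gains.

Several questions remain. The neighborhoods are obtained by an existence argument, and we do not know whether they include the explicit ones of \cite{Qu}. Theorem~\ref{thm:main} covers weight ratios up to order $1/d(W,V)$, so it does not describe the whole boundary of the rate region. It also says nothing about the exceptional exponents or about maximal error probability. Beyond the critical exponent, a general solution would include that of the single-user problem.

\appendices
\section{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}
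Here constants depend only on the alphabets and on $s_1,\dots,s_K$. Write $B_j=B_{s_j}$, $\nu_j=\mu_jB_j$, $\nu=\prod_j\nu_j$, and $S_j=S_{s_j}(P_j\|\mu_j)$.

Each $B_j$ is invertible, and its inverse has norm at most $2/s_j$ on bounded functions. Hence there is a function $k$ with $\|k\|_\infty\le C\kappa$ such that
\begin{equation}\label{eq:factor}
 e^{\psi(u)}=\sum_z\bigl(1+k(z)\bigr)\prod_jB_j(z_j\mid u_j).
\end{equation}
Average \eqref{eq:factor} over all coordinates except the $j$th, using $\prod_{l\ne j}\mu_l$. The left side becomes $1$. Since $B_j$ is invertible,
\begin{equation}\label{eq:zero}
 \sum_{(z_l)_{l\ne j}}k(z)\prod_{l\ne j}\nu_l(z_l)=0\quad\text{for all }j,\ z_j .
\end{equation}
If $k=0$, then $\psi=0$ and both parts are trivial. Assume $k\ne0$.

\emph{Part (a):} Put $\theta=2\|k\|_\infty$, which is less than $1$ for small $\kappa_0$. Extend $\mu$ by a variable $T$ with values in $\{*\}\cup\prod_j\U_j$, by setting
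\begin{align*}
 \widehat\mu(u,*)&=(1-\theta)\prod_j\mu_j(u_j),\\
 \widehat\mu(u,z)&=\bigl(\theta+k(z)\bigr)\prod_j\mu_j(u_j)B_j(z_j\mid u_j).
\end{align*}
This law is strictly positive, and its first marginal is $\mu$ by \eqref{eq:factor}. Under $\widehat\mu$, the variables $U_j$ are conditionally independent given $T$. The channel $L_j$ from $U_j$ to $T$ has $L_j(*\mid u_j)=1-\theta$ and
\[
 L_j(z\mid u_j)=\bigl(\theta+k(z)\bigr)B_j(z_j\mid u_j)\prod_{l\ne j}\nu_l(z_l).
\]

Extend the coupling $P$ by generating $\bT$ memorylessly through $\widehat\mu_{T|U}$. Put
\[
 D_T=D(P_{\bT}\|\widehat\mu_T^N),\qquad \Gamma_j=D(P_{\bT|\bU_j}\|L_j^N|P_j).
\]
Divergence from a product law is at least the sum of the marginal divergences. Applying this conditionally on $\bT$ gives
\begin{align*}
 D(P\|\mu^N)&=D(P_{\bU\bT}\|\widehat\mu^N)\\
 &\ge D_T+\sum_jD(P_{\bU_j|\bT}\|\widehat\mu_{U_j|T}^N|P_{\bT})\\
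 &=D_T+\sum_j\bigl[D(P_j\|\mu_j^N)+\Gamma_j-D_T\bigr].
\end{align*}
By \eqref{eq:identity},
\begin{equation}\label{eq:A1}
 D\Bigl(P\Big\|\prod_jP_j\Bigr)-\Ex_P\psi_N\ge\sum_j\Bigl[\Gamma_j-\frac{K-1}{K}D_T\Bigr].
\end{equation}

We next bound $D_T$ in terms of a single $\Gamma_j$. For any law $\pi$ on $\U_j$, equation \eqref{eq:zero} gives
\begin{align*}
 \sum(\pi L_j)^K(\mu_jL_j)^{1-K}&=1-\theta+\theta\sum(\pi B_j)^K\nu_j^{1-K}\\
 &\le1+C\theta\,\chi^2(\pi B_j\|\nu_j)\\
 &\le1+\tau D(\pi B_j\|\nu_j),
\end{align*}
where $\tau=C'\theta$ for a constant $C'$. The second line is Taylor's formula for the $K$th power, applied to the bounded ratio $\pi B_j/\nu_j$, which has mean $1$. The third line follows from \eqref{eq:smooth}. For small $\kappa_0$ we have $\tau<1$.

Let $\widetilde B_j$ be $B_j$ followed by an erasure channel that keeps its input with probability $\tau$. Then $D(\pi\widetilde B_j\|\mu_j\widetilde B_j)=\tau D(\pi B_j\|\nu_j)$. So \eqref{eq:triangle} with $m=K$ verifies \eqref{eq:hyp} for $L_j$ and $\widetilde B_j$, with $\varsigma=1$ and $a=K/(K-1)$. Lemma~\ref{lem:hybrid}, whose proof does not use the present lemma, gives
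\begin{equation}\label{eq:A2}
 D_T\le\frac K{K-1}\Gamma_j+D\bigl(P_j\widetilde B_j^N\|(\mu_j\widetilde B_j)^N\bigr).
\end{equation}
Let $\bZ\sim P_jB_j^N$, and let $\mathcal J$ be the independent random set of unerased times. By the chain rule and convexity, the last term in \eqref{eq:A2} equals
\begin{multline*}
 \Ex\sum_{t\in\mathcal J}D\bigl(P_{Z_t|Z_{\mathcal J\cap[1,t-1]}}\|\nu_j\bigr)\\
 \le\tau\sum_t\Ex D\bigl(P_{Z_t|Z_1,\dots,Z_{t-1}}\|\nu_j\bigr)=\tau S_j .
\end{multline*}
Each bracket in \eqref{eq:A1} is thus at least $-\tau S_j$. Since $\tau\le C\kappa$, this proves \eqref{eq:forward}.

\emph{Part (b):} We first couple the smoothed laws $\Pi_j=P_jB_j^N$, one time step after another. Given the past of all $K$ sequences, let $\pi_j$ be the conditional law under $\Pi_j$ of the next letter of sequence $j$, given its own past. Draw the next $K$-tuple from
\begin{equation}\label{eq:step}
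 \prod_j\pi_j+k\nu .
\end{equation}
Each $\pi_j$ is an output law of $B_j$. So $\prod_j\pi_j$ and $\nu$ have entries at least $b=\prod_j(2|\U_j|)^{-1}$. For small $\kappa_0$ we have $\|k\|_\infty\le b/2$, and \eqref{eq:step} is strictly positive. By \eqref{eq:zero}, its marginals are the $\pi_j$. The resulting law $\Pi$ is therefore a coupling of $\Pi_1,\dots,\Pi_K$.

Inequality \eqref{eq:shift} with $h=k\nu$ gives
\[
 D\Bigl(\prod_j\pi_j+k\nu\Big\|(1+k)\nu\Bigr)\le(1+C\kappa)\sum_jD(\pi_j\|\nu_j).
\]
Summing over time yields $D(\Pi\|((1+k)\nu)^N)\le(1+C\kappa)S$. Define
\[
 \xi(\mathbf z)=\ln\frac{\Pi(\mathbf z)}{\prod_j\Pi_j(\mathbf z_j)\prod_t(1+k(z_t))},
\]
where $z_t$ is the $K$-tuple at time $t$. Then
\[
 \Ex_\Pi\xi=D\bigl(\Pi\|((1+k)\nu)^N\bigr)-S\le C\kappa S .
\]
Each time step contributes at most $2\ln2$ to $|\xi|$, so $|\xi|\le2N$. Markov's inequality for $\xi+2N$ shows that the event $\mathcal G=\{\xi\le C\kappa S+1\}$ has probability at least $1/(4N+1)$.

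Now draw $\bZ$ from $\Pi$. Draw each $\bU_j$ independently from its posterior given $\bZ_j$ under $P_j\times B_j^N$, so that $\bU_j\sim P_j$. The joint law of $(\bU,\bZ)$ is
\[
 e^{\xi(\mathbf z)}\prod_t\bigl(1+k(z_t)\bigr)\prod_jP_j(\mathbf u_j)B_j^N(\mathbf z_j\mid\mathbf u_j).
\]
Let $P'$ be the law of $\bU$ given $\mathcal G$. Then $P_j'\le(4N+1)P_j$. Bound $\xi$ on $\mathcal G$, extend the sum to all $\mathbf z$, and use \eqref{eq:factor}. This gives
\[
 P'(\mathbf u)\le(4N+1)\,e^{C\kappa S+1}\,e^{\psi_N(\mathbf u)}\prod_jP_j(\mathbf u_j),
\]
which is \eqref{eq:reverse}.\hfill$\square$

\end{document}
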